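\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\miss}{miss}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Boosting with Label-Blind Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner chooses its sampling distribution before it sees the labels, so it has to rely on a surrogate for the loss, such as a pseudo-loss. We ask how many rounds of sampling and retraining this costs when the base learner is only weakly accurate. Suppose the base learner has accuracy $\alpha$, and we want lists of $\ell$ labels that contain the true label for all but an $\eps$ fraction of the pool. With the true loss, $\lceil\ln(1/\eps)/\alpha\rceil$ rounds suffice. With the best label-blind sampling rule, even helped by arbitrary class weights, we show that the number of rounds is $\exp\big((1+o(1))\ln(1/\eps)/(\alpha\ln(\alpha\ell))\big)$ when there are many classes and $1/\alpha\ll\ell\le e^{o(1/\sqrt\alpha)}$. For a fixed number of classes we determine the cost of ruling out one label, up to constant factors. Both results extend to weights with a bounded dependence on the label.
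\end{abstract}

\section{Introduction}

Sampling the points with large loss and retraining on them is the basic step of boosting \citep{freund95,fs97}. In active learning this step is not available, because the loss of an unlabeled point is unknown. The ALIS algorithm of \citet{pl19} replaces it by a \emph{pseudo-loss}, the loss at the label that the current classifier finds least plausible. In each round ALIS draws a fresh batch using the pseudo-loss and retrains on that batch with importance weights. Its motivation assumes that retraining can drive the weighted loss to zero. If the learner is weaker, any further accuracy has to come from reweighting and combining several rounds. This raises the question studied here: \emph{how many more rounds are needed because the weights cannot see the true loss?} We answer it for all surrogates at once.

Our \textit{main contributions} are the following. (a) We give a label-blind sampling algorithm that turns a learner of any accuracy $\alpha>0$ into accurate lists of labels, in a number of rounds that does not depend on the number of classes. (b) We prove that its number of rounds, which is nearly exponential in $1/\alpha$ for lists of polynomial size, is optimal, including the constant in the exponent. (c) For $K$ classes and accuracy $1/K+\gamma$, we show that ruling out one label takes $\Theta_K(\gamma^{-(K+1)}\ln^K(1/\eps))$ rounds. (d) We determine how both answers change when the weights may depend on the label by a factor of at most $e^\lambda$. The lower bounds allow any way of choosing the distributions and of combining the classifiers.

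\section{Setting}

The pool consists of $n$ points, identified with $[n]$, with unknown labels $y_i\in\Y=\{0,\dots,K-1\}$. A \emph{procedure} interacts with a base learner for $T$ rounds. In each round it submits a \emph{request} $(p,b,\theta)$, which defines the weights
\begin{equation}\label{eq:blind}
w(i,y)=p(i)\,b(y)\,e^{\theta(i,y)},\qquad p(i)\ge0,\quad b(y)\ge0,\quad 0\le\theta(i,y)\le\lambda .
\end{equation}
Here $p$ is an unnormalized sampling distribution on the pool, $b$ is a vector of class weights, and $\lambda\in[0,\infty)$ limits any further dependence on the label. We call such a procedure \emph{$\lambda$-blind}. An \emph{$\alpha$-learner} answers every request with a classifier $h:[n]\to\Y$ such that
\begin{equation}\label{eq:weak}
\sum_{i\in[n]}w(i,y_i)\one\{h(i)=y_i\}\ \ge\ \alpha\sum_{i\in[n]}w(i,y_i).
\end{equation}

The procedure may be randomized, and its requests may depend on everything it has seen. It sees each classifier on the whole pool. It may also query up to $n^{0.99}$ labels at any time, for instance those of the training batches. At the end it outputs a list of at most $\ell$ labels for each point. Its \emph{error} is the expected fraction of points whose list misses the true label.

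Ordinary classification is the case $\ell=1$. When $\ell=K-1$, the procedure names one label that it believes to be wrong, as the pseudo-label of ALIS does. For $K=2$ the two tasks coincide.

\section{Problem Formulation and Approach}

Let $T^*(K,\alpha,\ell,\eps,\lambda)$ be the least $T$ such that, for every $n$, some $\lambda$-blind procedure with $T$ rounds has error at most $\eps$ for all labelings and all $\alpha$-learners. Our goal is to determine $T^*$. Throughout, $L=\ln(1/\eps)$.

In a round of ALIS, the product of a point's sampling probability and its training weight does not depend on its label. The round is therefore a request with $b\equiv1$ and $\lambda=0$. This stays true if the pseudo-loss and the importance weights are replaced by any other quantities known before the query. If the true loss enters through a factor in $[1,e^\lambda]$, the request is $\lambda$-blind. Such a factor can be realized by keeping each queried point with probability $e^{\theta-\lambda}$, at a cost of at most $e^\lambda$ queries per point kept, on average.

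Without the restriction \eqref{eq:blind}, one can train on the points that no earlier classifier has labeled correctly. Then $\lceil L/\alpha\rceil$ rounds give lists of that size with error at most $\eps$. For $\alpha=1/K+\gamma$, multiplicative weights rule out one label in $O(L/\gamma^2)$ rounds. Both methods appear in \citet{bdmm23}.

Our algorithms imitate these methods. The difficulty is that all points in a round share the class weights $b$, while each point needs its own labels suppressed. A round is therefore useful only for those points that happen to suit $b$.

The lower bounds show that this difficulty cannot be avoided. We construct a learner that holds a sequence of hints about each label. It uses a new hint only at points where the old hints do not already give accuracy $\alpha$ under $b$. With many classes, we choose the posterior after the first hint to follow a power law whose shape survives every reweighting of the classes. With few classes, the log-likelihoods perform a random walk in $K-1$ dimensions, and one round moves the walk only inside a small window.

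\section{Related Work}

The closest algorithms are the branching-program boosters of \citet{mm02}, \citet{ks05} and \citet{ls05,ls08}. They train on the points that reach a node, with the two classes rebalanced, which is a request with $\lambda=0$. Our algorithm for few classes follows their plan of grouping points by their votes and freezing some of the groups. We do not claim its case $K=2$, $\lambda=0$ as new. \citet{dik21} limit the ratio between the weights of the two labels in order to preserve Massart noise. The list formulation is that of \citet{bdmm23}, who place no restriction on the weights.

The classical lower bound for binary boosting is $\Omega(L/\gamma^2)$ rounds \citep{freund95}, proved with a learner that returns noisy copies of the labels. Learners that reuse old answers appear in lower bounds for parallel boosting \citep{kl24,lwy24}. Those results limit adaptivity. Here adaptivity is free, and the dependence on the label is limited. We know of no earlier lower bound on the number of rounds that exploits the restriction \eqref{eq:blind}.

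We borrow three tools. The power-law posterior is a truncated Poisson--Dirichlet distribution \citep{py97}. Its invariance under reweighting is known from spin glass theory \citep{ra05}, and the ratio of a heavy-tailed sum to its largest term was studied by \citet{darling52}. Our random class weights are in the spirit of color-coding \citep{ayz95}. Finally, \citet{overhang09} and \citet{fpr18} used energy arguments to show that moving constant mass a distance $r$ in $\mathbb Z^d$ takes order $r^{d+2}$ single-site diffusion steps. We need a version of their bound for exponentially small leftover mass, and we prove it in the appendix.

\section{Algorithm}\label{sec:alg}

\paragraph{Many classes.}
Algorithm~\ref{alg:many} keeps a list $\mathcal L_i$ and a set $X_i\subseteq\mathcal L_i$ of banned labels for each point. Each round admits a random set of classes, and trains on points that have no banned label among them. Listed labels that are not yet banned are discouraged through $\theta$.

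\begin{algorithm}[ht]
\caption{Label-blind sampling with random class weights}\label{alg:many}
\begin{algorithmic}
\REQUIRE an integer $M$, a number $\beta>0$, integers $1\le j_0<\dots<j_M\le\ell$
\STATE Set $\mathcal L_i\leftarrow\emptyset$ for all $i$.
\FOR{epochs $k=0,\dots,M-1$}
\STATE Set $X_i\leftarrow\mathcal L_i$ for all $i$, and reset all votes to zero.
\FOR{stages $s=0,\dots,j_{k+1}-j_k-1$}
\STATE Mark all points as waiting, and set $q_{k,s}=1-\exp(-\beta/(j_k+s/M))$.
\FOR{$\lceil Me^\beta\rceil$ rounds}
\STATE Put each label in a set $B$ independently with probability $q_{k,s}$.
\STATE Let $V$ be the set of waiting points with $X_i\cap B=\emptyset$.
\STATE Submit $p=\one_V$, $b=\one_B$, $\theta(i,y)=\lambda\one\{y\notin\mathcal L_i\}$, and receive $h$.
\STATE For $i\in V$: mark $i$ as served, add $h(i)$ to $\mathcal L_i$, and give $h(i)$ one vote at $i$.
\STATE Add to $X_i$ every label that has $M$ votes at $i$.
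\ENDFOR
\ENDFOR
\ENDFOR
\RETURN the lists $\mathcal L_i$
\end{algorithmic}
\end{algorithm}

\paragraph{Few classes.}
Let $\alpha=1/K+\gamma$, and put $d=K-1$, $\eta=\gamma/4$, $D=\ln(2/\eps)$ and $\Delta=(\lambda+\gamma/2)/(2d)$. Each point has scores $v_i(y)$, initially zero, and is \emph{active} while $\min_yv_i(y)>-D$. Repeat the following stage $\lceil D/\eta^2\rceil$ times. Group the active points by the vector $(\lfloor(v_i(y)+D)/\Delta\rfloor)_{y=1}^d$. For each group $V$, pick $i_0\in V$ and submit
\[
p=\one_V,\qquad b(y)=e^{-v_{i_0}(y)-d\Delta},\qquad
\theta(i,y)=\min\{\lambda,\ v_{i_0}(y)-v_i(y)+d\Delta\}\quad(i\in V),
\]
with $\theta=0$ outside $V$. Given the answer $h$, add $\eta(\one\{h(i)=y\}-1/K)$ to $v_i(y)$ for all $i\in V$ and $y\in\Y$. At the end, omit from each list one label with the smallest score.

Neither algorithm queries any label beyond those the base learner uses.

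\section{Analysis}

We begin with many classes, where we identify the exponent exactly.

\begin{theorem}\label{thm:many}
Fix $\eps\in(0,1)$ and $\lambda\ge0$, and define
\[
\Lambda=\frac{\ln(1/\eps)}{e^{\lambda}\,\alpha\,\ln(\alpha\ell)} .
\]
Let $\alpha\to0$, with $\alpha\ell\to\infty$, $K/\ell\to\infty$ and $\Lambda\to\infty$. Then
\[
(1-o(1))\Lambda\ \le\ \ln T^*(K,\alpha,\ell,\eps,\lambda)\ \le\ (1+o(1))\Lambda+\ln\ell ,
\]
and Algorithm~\ref{alg:many} attains the upper bound. In particular, $\ln T^*\sim\Lambda$ if also $\ln\ell=o(\alpha^{-1/2})$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:many}.\end{proof}

\begin{example}
Take $\eps=1/2$, $\lambda=0$, $\ell=\lceil\alpha^{-2}\rceil$ and $K=\lceil\alpha^{-3}\rceil$. Sampling by the true loss needs at most $\lceil(\ln2)/\alpha\rceil$ rounds. The best blind procedure needs $2^{(1+o(1))/(\alpha\ln(1/\alpha))}$. Letting the true loss change the weights by a factor of $10$ only divides this exponent by $10$.
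\end{example}

One could ask for less, namely that some classifier in the run predicts the true label. Even this takes superpolynomially many rounds.

\begin{corollary}\label{cor:appear}
Fix $\eps$ and $\lambda$, let $\alpha\to0$, and put $\Theta_\alpha=\sqrt{L/(e^\lambda\alpha)}$. Suppose $K\ge e^{2\Theta_\alpha}$. Let $T^\circ$ be defined as $T^*$, but with the list of point $i$ equal to $\{h_1(i),\dots,h_T(i)\}$. Then
\[
(1-o(1))\Theta_\alpha\le\ln T^\circ\le(2+o(1))\Theta_\alpha .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:many}.\end{proof}

For a fixed number of classes the cost is polynomial, and its degree grows with $K$.

\begin{theorem}\label{thm:few}
For every $K\ge2$ there is $c_K>0$ such that, for all $\gamma,\eps\in(0,c_K]$ and all $\lambda\ge0$,
\[
T^*\Big(K,\ \frac1K+\gamma,\ K-1,\ \eps,\ \lambda\Big)
=\Theta\left(\frac{L}{\gamma^2}\Big(1+\frac{L}{\gamma+\lambda}\Big)^{K-1}\right).
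\]
The implied constants depend only on $K$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:few}.\end{proof}

\begin{remark}
In the binary setting of ALIS, the factor lost against unrestricted boosting is of order $1+L/(\gamma+\lambda)$. A label dependence $\lambda=O(\gamma)$ gains only a constant factor. A constant $\lambda>0$ restores the usual dependence on $\gamma$. Restoring the usual dependence on $\eps$ requires $e^\lambda\ge\eps^{-\Omega(1)}$.
\end{remark}

\begin{remark}
The upper bounds hold for any answers that satisfy \eqref{eq:weak}. The lower bounds hold even for deterministic learners whose answer does not depend on earlier requests. They assume nothing about the learner beyond \eqref{eq:weak}. If the learner is also known to have bounded capacity, and labeled points may be reused, one can run ordinary boosting on a fixed labeled sample instead.
\end{remark}

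\section{Conclusion}

We determined how many retraining rounds are lost when the sampling weights are built from a surrogate for the loss. The loss is polynomial for a fixed number of classes, and nearly exponential in $1/\alpha$ for many classes and lists of polynomial size. No choice of pseudo-loss, class weights or aggregation rule avoids it. We have not determined the constant in Corollary~\ref{cor:appear}, nor how the constants in Theorem~\ref{thm:few} grow with $K$.

{\small
\begin{thebibliography}{99}
\bibitem[Alon et~al.(1995)]{ayz95} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{J. ACM}, 42, 1995.
\bibitem[Brukhim et~al.(2023)]{bdmm23} N.~Brukhim, A.~Daniely, Y.~Mansour and S.~Moran. Multiclass boosting: simple and intuitive weak learning criteria. \emph{NeurIPS}, 2023.
\bibitem[Darling(1952)]{darling52} D.~A. Darling. The influence of the maximum term in the addition of independent random variables. \emph{Trans. Amer. Math. Soc.}, 73, 1952.
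\bibitem[Diakonikolas et~al.(2021)]{dik21} I.~Diakonikolas, R.~Impagliazzo, D.~Kane, R.~Lei, J.~Sorrell and C.~Tzamos. Boosting in the presence of Massart noise. \emph{COLT}, 2021.
\bibitem[Florescu et~al.(2018)]{fpr18} L.~Florescu, Y.~Peres and M.~Z. R\'acz. Optimal control for diffusions on graphs. \emph{SIAM J. Discrete Math.}, 32, 2018.
\bibitem[Freund(1995)]{freund95} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Inform. and Comput.}, 121, 1995.
\bibitem[Freund and Schapire(1997)]{fs97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. System Sci.}, 55, 1997.
\bibitem[Kalai and Servedio(2005)]{ks05} A.~T. Kalai and R.~A. Servedio. Boosting in the presence of noise. \emph{J. Comput. System Sci.}, 71, 2005.
\bibitem[Karbasi and Larsen(2024)]{kl24} A.~Karbasi and K.~G. Larsen. The impossibility of parallelizing boosting. \emph{ALT}, 2024.
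\bibitem[Lawler and Limic(2010)]{ll10} G.~F. Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
\bibitem[Long and Servedio(2005)]{ls05} P.~M. Long and R.~A. Servedio. Martingale boosting. \emph{COLT}, 2005.
\bibitem[Long and Servedio(2008)]{ls08} P.~M. Long and R.~A. Servedio. Adaptive martingale boosting. \emph{NIPS}, 2008.
\bibitem[Lyu et~al.(2024)]{lwy24} X.~Lyu, H.~Wu and J.~Yang. The cost of parallelizing boosting. \emph{SODA}, 2024.
\bibitem[Mansour and McAllester(2002)]{mm02} Y.~Mansour and D.~McAllester. Boosting using branching programs. \emph{J. Comput. System Sci.}, 64, 2002.
\bibitem[Paterson et~al.(2009)]{overhang09} M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler and U.~Zwick. Maximum overhang. \emph{Amer. Math. Monthly}, 116, 2009.
\bibitem[Pitman and Yor(1997)]{py97} J.~Pitman and M.~Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25, 1997.
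\bibitem[Pydi and Lokhande(2019)]{pl19} M.~S. Pydi and V.~S. Lokhande. Active learning with importance sampling. arXiv:1910.04371, 2019.
\bibitem[Ruzmaikina and Aizenman(2005)]{ra05} A.~Ruzmaikina and M.~Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. \emph{Ann. Probab.}, 33, 2005.
\end{thebibliography}}

\appendix
\section{Proofs}

\subsection{The upper bounds}\label{app:upper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:many}]
Fix $\delta>0$ and an integer $M$. Run Algorithm~\ref{alg:many} with
\[
\beta=(1+\delta)\Lambda,\qquad g=\lfloor(\alpha\ell/2)^{1/M}\rfloor,\qquad j_k=\lceil1/\alpha\rceil g^k .
\]
A list grows by at most one label per stage. It therefore has size at most $j_k$ when epoch $k$ starts, and at most $j_M\le\ell$ at the end. The number of rounds is at most $\ell\lceil Me^\beta\rceil$.

Call point $i$ \emph{missed} if $y_i\notin\mathcal L_i$. Let $u_k$ be the expected fraction of missed points after $k$ epochs. We sum \eqref{eq:weak} over the rounds of epoch $k$ and estimate both sides.

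A point whose true label is banned has weight zero, so only points missed at the start of the epoch contribute to the left side. If such a point contributes, it is no longer missed at the end. It contributes at most $M$ times, with weight at most $e^\lambda$ the first time and at most $1$ afterwards. So the left side has expectation at most $(e^\lambda+M)\,n(u_k-u_{k+1})$.

For the right side, condition on the state at the start of stage $s$. Then $|X_i|\le j_k+s/M$, so each draw of $B$ avoids $X_i$ with probability at least $e^{-\beta}$. Hence $i$ is served in this stage with probability at least $1-e^{-M}$. If $i$ is missed, then $y_i\notin X_i$, so given that $i$ is served, the set $B$ serving it contains $y_i$ with probability $q_{k,s}$. In that case its weight is $e^\lambda$. The set of missed points only shrinks, and so
\[
(e^\lambda+M)(u_k-u_{k+1})\ \ge\ (1-e^{-M})\,e^\lambda\alpha\,u_{k+1}\sum_sq_{k,s}.
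\]
Since $\beta/j_k\le\alpha\beta\to0$,
\[
\sum_sq_{k,s}\ \ge\ (1-o(1))\,\beta M\ln\Big(1+\frac{g-1}M\Big)=(1-o(1))\,\beta\ln(\alpha\ell).
\]
Also $e^\lambda\alpha\beta\ln(\alpha\ell)=(1+\delta)L$. Multiplying over the $M$ epochs gives
\[
\limsup u_M\ \le\ \Big(1+\frac{(1-e^{-M})(1+\delta)L}{e^\lambda+M}\Big)^{-M}.
\]
As $M\to\infty$ the right side tends to $\eps^{1+\delta}$, so it is less than $\eps$ for some fixed $M$. Thus $\ln T^*\le(1+\delta+o(1))\Lambda+\ln\ell$ for every $\delta>0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:few}]
We use the second algorithm of Section~\ref{sec:alg}. The scores of a point sum to zero, so those of an active point lie in $(-D,dD)$. A stage therefore has at most $(1+KD/\Delta)^d$ groups, which gives the stated number of rounds.

Within a group, $|v_{i_0}(y)-v_i(y)|\le d\Delta$ for every $y$, including $y=0$. So the request is $\lambda$-blind, and
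\[
e^{-\gamma/2}e^{-v_i(y)}\le w(i,y)\le e^{-v_i(y)}\qquad(i\in V).
\]
Under the weights $e^{-v_i(y_i)}$, the answer thus has accuracy at least $e^{-\gamma/2}\alpha\ge1/K+\gamma/2$ on the group. We have $e^{-\eta a}\le1-\eta a+\eta^2$ for $|a|\le1$. Hence the update multiplies $\sum_{i\in V}e^{-v_i(y_i)}$ by at most $1-\eta\gamma/2+\eta^2=1-\eta^2$.

At the end, the active points have total weight at most $ne^{-D}$, and all points together have total weight at most $n$. If the omitted label of $i$ is $y_i$, then $i$ has weight at least $1$ if it is active, and at least $e^D$ otherwise. The error is at most $2e^{-D}=\eps$.
\end{proof}

\subsection{A reduction for the lower bounds}

A \emph{hint model of accuracy $\alpha'$} is a finitely supported law of a label and hints $(y,\xi_0,\dots,\xi_T)$ with the following property. For each prefix $\sigma=(\xi_0,\dots,\xi_k)$ with $k<T$, some randomized function of $\xi_{k+1}$ equals $y$ with probability at least $\alpha'$ given $(\sigma,y)$, for every $y$. We only ever condition on events of positive probability.

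Write $\pi(\cdot\mid\sigma)$ for the posterior of the label, and $\miss(\sigma)$ for one minus the sum of its $\ell$ largest entries. Call $\sigma$ \emph{$b$-safe} if
\[
\max_y\,b(y)e^{\theta_y}\pi(y\mid\sigma)\ \ge\ \alpha'\sum_yb(y)e^{\theta_y}\pi(y\mid\sigma)
\qquad\text{for all }\theta\in[0,\lambda]^{\Y}.
\]
Given class weights $b_1,\dots,b_T$, start from $\sigma^0=(\xi_0)$. Let $\sigma^t=\sigma^{t-1}$ if $\sigma^{t-1}$ is $b_t$-safe, and otherwise append the next hint. Define
\[
\mathcal R=\min_{b_1,\dots,b_T}\E\,\miss(\sigma^T),
\]
where the minimum is over deterministic sequences.

\begin{lemma}\label{lem:red}
If $T\ge T^*(K,\alpha,\ell,\eps,\lambda)$, then $\mathcal R\le\eps$ in every hint model of accuracy $\alpha'>\alpha$.
\end{lemma}

\begin{proof}
Let $n\to\infty$ with everything else fixed. Constants in this proof do not depend on $n$ or on the procedure. Give the points independent labels and hints from the model. Choose $\zeta>0$ with $(1-\zeta)e^{-4\zeta}\alpha'\ge\alpha$.

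\emph{Step 1: the learner.} Given a request, round $\ln p(i)$ and all $\theta(i,y)$ down to multiples of $\zeta$. The rounded weights satisfy $e^{-2\zeta}w\le\tilde w\le w$. Partition the points with $p(i)>0$ into \emph{blocks} according to their rounded values. Let $W=\sum_iw(i,y_i)$, and call a block \emph{relevant} if it contains a point with $w(i,y_i)>\zeta W/n$. Such a point has $p(i)b(y_i)\in(\zeta e^{-\lambda}W/n,\,W]$, so there are $O(\log n)$ relevant blocks. The points outside them have total weight at most $\zeta W$, and the learner gives them label $0$.

For a block $S$ and a prefix $\sigma=(\xi_0,\dots,\xi_k)$ with $k<T$, the \emph{cell} $S_\sigma$ consists of the points of $S$ whose hints start with $\sigma$. Call it \emph{typical} if it is nonempty and the frequency in it of each pair $(y,\xi_{k+1})$ is within a factor $e^\zeta$ of its probability given $\sigma$. In a relevant block, assign each point to the typical cell with the shortest prefix that contains it. The cells so used are disjoint, and each is assigned all of its points. On such a cell the learner uses the best constant label if $\sigma$ is $b$-safe, and the best function of $\xi_{k+1}$ otherwise. Points of relevant blocks that lie in no typical cell receive their true labels.

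By safety in the first case, and by the definition of a hint model in the second, the $\tilde w$-accuracy on each cell used is at least $e^{-2\zeta}\alpha'$. The overall $w$-accuracy is at least $(1-\zeta)e^{-4\zeta}\alpha'\ge\alpha$. So every realization of the labels and hints defines a deterministic $\alpha$-learner with no memory.

\emph{Step 2: what the procedure sees.} Fix the random seed of the procedure. Let $\sigma_i^t$ be the prefixes of point $i$ generated by the class weights that it submits. Call $i$ \emph{exceptional} in round $t$ if it lies in a relevant block $S$ and the cell $S_{\sigma_i^{t-1}}$ is not typical. The \emph{record} of round $t$ consists of
\begin{enumerate}
\item[(a)] the answers to the label queries made since the previous round;
\item[(b)] the set of $b_t$-safe prefixes;
\item[(c)] one point from each relevant block, the prefixes of that block's typical cells, and the rules used on them;
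\item[(d)] the exceptional points and the labels that the learner gives them.
\end{enumerate}
With $E_t$ exceptional points, the record takes $O(n^{0.99}+E_t\log n)$ bits.

Consider a point $i$ of a relevant block that is not exceptional. The prefix of its assigned cell is an initial segment of $\sigma_i^{t-1}$. If it is a proper one, the next hint is part of $\sigma_i^{t-1}$. Otherwise the next hint is used only when $\sigma_i^{t-1}$ is unsafe, and then it is part of $\sigma_i^t$. By induction, the first $t$ records and the prefixes $(\sigma_i^t)_i$ determine everything the procedure has seen through round $t$.

\emph{Step 3: the records are short.} Fix an arbitrary string $a$, and read it as the first $t-1$ records followed by part (a) of the next. Discard strings in which some part (b) is not the safe set of any $b$. The parts (b) of $a$ define a fixed stopping rule for the hints. Replay the procedure from $a$ and the stopped prefixes, using a default whenever $a$ is inconsistent. The resulting blocks for round $t$ are functions of the stopped prefixes alone.

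Given these prefixes, the pairs (label, next hint) are independent across points and have their conditional laws from the model. If $\sigma$ is a stopped prefix, then every point whose hints start with $\sigma$ is stopped at $\sigma$. So the cells $S_\sigma$ with $\sigma$ a stopped prefix are determined by the conditioning, and at most $n$ of them are nonempty. By Hoeffding's inequality, such a cell with $N$ points fails to be typical with probability at most $Ce^{-cN}$.

Take a union bound over all strings of length at most $k$. With probability at least $1-1/n$, for all of these strings, every such cell with at least $C(k+\log n)$ points is typical. If the true string has length at most $k$, this gives $E_t=O((k+\log n)\log n)$. Apply this with the deterministic bounds $k_1=Cn^{0.99}$ and $k_{t+1}=Ck_t\log^2n$. With probability at least $1-T/n$, all records and final label answers together have length at most $k_{T+1}=o(n)$.

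\emph{Step 4: the error.} Fix $\delta>0$ and a string of length at most $k_{T+1}$, and replay the whole run. The lists are functions of the stopped prefixes $\sigma_i^T$. Given these, the lists miss independently, with probabilities at least $\miss(\sigma_i^T)$. The variables $\miss(\sigma_i^T)$ are i.i.d.\ with mean at least $\mathcal R$. By two applications of Hoeffding's inequality, the fraction of misses is below $\mathcal R-2\delta$ with probability at most $2e^{-2\delta^2n}$.

A union bound over the $2^{o(n)}$ strings shows that the true run has expected error at least $\mathcal R-2\delta-o(1)$, uniformly in the seed. Average over the seed, and then fix labels and hints for which the error is at least its average. This gives $\eps\ge\mathcal R-2\delta-o(1)$, and the lemma follows.
\end{proof}

\subsection{The lower bound for many classes}\label{app:many}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:many}]
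Fix $\delta\in(0,1/10)$ and put
\[
\tau=\frac{(1-\delta)L}{\ln(\alpha\ell)}=(1-\delta)e^\lambda\alpha\Lambda,\qquad r=\delta\Lambda,\qquad\alpha'=e^\delta\alpha .
\]
Then $\tau\to0$, $r\to\infty$ and $\ln(\ell/r)\sim\ln(\alpha\ell)$. In particular, $(\ell/r)^{-\tau}\to\eps^{1-\delta}$.

\emph{Step 1: the hint model.} Take a Poisson process of unit intensity on $(r,\infty)$. Give the atom at $x$ the mass $x^{-1-\tau}$ and an independent uniform mark in $\Y$. Let $Z_y\in(0,\infty)$ be the total mass with mark $y$, let $\Pi_y=Z_y/\sum_{y'}Z_{y'}$, and draw the label from $\Pi$.

Let $\xi_0$ be the vector $(\lfloor\delta^{-1}\ln\Pi_y\rfloor)_y$, with all but finitely many values merged into one value $*$ of probability at most $e^{-\Lambda}$. When $\xi_0\ne*$, the posterior $\pi(y\mid\xi_0)$ is within a factor $e^\delta$ of $\Pi_y$. Let all later hints equal the label. This is a hint model of accuracy $\alpha'$, and
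\begin{equation}\label{eq:risk}
\mathcal R\ \ge\ \E\,\miss(\xi_0)-T\max_b\Prob(\xi_0\text{ is not $b$-safe}).
\end{equation}

\emph{Step 2: the first hint does not give a good list.} By Campbell's formulas, the total mass of the atoms beyond $a\ge r$ has mean $m_a=a^{-\tau}/\tau$ and variance at most $a^{-1-2\tau}=\tau^2m_a^2/a$. Let $Z'_y$ be the part of $Z_y$ that comes from atoms beyond $\ell$. Then $\sum_yZ_y/m_r\to1$ and $\sum_yZ_y'/m_\ell\to1$ in probability. Moreover,
\[
\ell\,\E\sum_y(Z_y')^2\ \le\ m_\ell^2\Big(\frac\ell K+\tau^2\Big)=o(m_\ell^2).
\]
By the Cauchy--Schwarz inequality, every set of $\ell$ labels leaves out $\Pi$-mass at least
\[
\frac{\sum_yZ'_y-\big(\ell\sum_y(Z_y')^2\big)^{1/2}}{\sum_yZ_y}.
\]
This tends in probability to $\lim m_\ell/m_r=\eps^{1-\delta}$. Since $\xi_0$ is a function of $\Pi$, we get $\E\,\miss(\xi_0)\ge\eps^{1-\delta}-o(1)$.

\emph{Step 3: the first hint is almost always safe.} Every prefix is safe for $b=0$, so fix $b\ne0$. Multiply the mass of each atom with mark $y$ by $b(y)$. Let $F$ be the ratio of the total of these masses to the largest one.

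First consider the process on all of $(0,\infty)$. For an atom at $x$ with mark $y$ and $b(y)>0$, the new mass is $\tilde x^{-1-\tau}$, where $\tilde x=x\,b(y)^{-1/(1+\tau)}$. The points $\tilde x$ form a Poisson process of constant intensity, and $F$ is invariant under scaling. So the law of $F$ does not depend on $b$, and we compute it for $b\equiv1$.

Let $x_1$ be the first atom, which is a standard exponential variable, and define $\vartheta$ by $e^\vartheta=1+(1-\delta)\tau$. The exponential formula for Poisson processes and convexity give
\[
\E\big[e^{\vartheta(F-1)}\mid x_1\big]
=\exp\Big(x_1\int_1^\infty\big(e^{\vartheta t^{-1-\tau}}-1\big)\,dt\Big)
\le\exp\Big(x_1\frac{e^\vartheta-1}{\tau}\Big)=e^{(1-\delta)x_1}.
\]
Hence $\Prob(F\ge A)\le\delta^{-1}e^{-\vartheta(A-1)}$ for every $A$. Our process is this one conditioned to have no atom in $(0,r]$, an event of probability $e^{-r}$. For our process, therefore,
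\[
\Prob(F\ge A)\le\delta^{-1}e^{\,r-\vartheta(A-1)} .
\]

Some label carries at least a $1/F$ share of $\sum_yb(y)\Pi_y$. If $\xi_0\neq*$, then for every $\theta\in[0,\lambda]^\Y$ it carries at least an $e^{-\lambda-2\delta}/F$ share of $\sum_yb(y)e^{\theta_y}\pi(y\mid\xi_0)$. So $\xi_0$ is $b$-safe unless $\xi_0=*$ or $F>A:=e^{-\lambda-3\delta}/\alpha$. We have
\[
\vartheta(A-1)=\big((1-\delta)^2e^{-3\delta}+o(1)\big)\Lambda\ \ge\ (1-5\delta-o(1))\Lambda .
\]
Thus, uniformly in $b$, the hint $\xi_0$ is unsafe with probability at most $e^{-(1-6\delta-o(1))\Lambda}$.

For $T=\lfloor e^{(1-7\delta)\Lambda}\rfloor$, inequality \eqref{eq:risk} now gives $\mathcal R\ge\eps^{1-\delta}-o(1)>\eps$. By Lemma~\ref{lem:red}, $T^*>T$. Since $\delta$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:appear}]
Apply Theorem~\ref{thm:many} with $\ell=\lceil e^{\Theta_\alpha}\rceil$, for which $\Lambda\sim\Theta_\alpha$. Algorithm~\ref{alg:many} lists only labels that some classifier has predicted, which gives the upper bound. For the lower bound, either $T^\circ>\ell$, or the predictions form lists of size at most $\ell$. In the second case $T^\circ\ge T^*\ge e^{(1-o(1))\Theta_\alpha}$.
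\end{proof}

\subsection{The lower bound for few classes}\label{app:few}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:few}]
Put $d=K-1$, $\kappa=8K^2\gamma$, $\alpha'=1/K+2\gamma$ and $T=T^*$. The constants $c,C>0$ depend only on $K$, and we take $c_K$ sufficiently small.

\emph{Step 1: the hint model.} Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$. Put $s_0=-e_1$ and $s_y=e_y$ for $y\ge1$. Let $\mu(0)=1/2$ and $\mu(\pm e_j)=1/(4d)$. The label is uniform and $\xi_0=0$. Given the label $y$, the later hints are i.i.d.\ with law
\[
\rho\,\mu(\xi)\,e^{\kappa\langle s_y,\xi\rangle},\qquad\text{where }\ \frac1\rho=1+\frac{\cosh\kappa-1}{2d}.
\]
Note that $e^{-\kappa^2}\le\rho\le1-c\kappa^2$. Let $\bar s$ be the average of the $s_y$. On seeing $\xi$, guess $y$ with probability $(1+\langle s_y-\bar s,\xi\rangle)/K$. We have $\E[\xi\mid y]=\rho\,s_y\sinh(\kappa)/(2d)$ and $\langle s_y-\bar s,s_y\rangle\ge d/K$. So for each $y$ the guess is correct with probability at least $1/K+\rho\kappa/(2K^2)\ge\alpha'$.

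If the hints in a prefix sum to $z$, its posterior is proportional to $e^{\kappa\langle s_y,z\rangle}$. Suppose the smallest of the numbers $b(y)e^{\kappa\langle s_y,z\rangle}$ is at most $e^{-\lambda-\kappa}$ times the largest. Then for every $\theta$ some label has a share of at least $1/(d+e^{-\kappa})\ge1/K+\kappa/(2K^2)\ge\alpha'$, and the prefix is safe. An unsafe position $z$ therefore requires $b>0$ and
\[
\big|\ln(b(y)/b(y'))+\kappa\langle s_y-s_{y'},z\rangle\big|<\lambda+\kappa\qquad\text{for all }y,y' .
\]
This confines each of $z_1,\,z_2-z_1,\dots,z_d-z_1$ to an interval of length at most $2+2\lambda/\kappa$. Fix $b_1,\dots,b_T$ attaining $\mathcal R$, and let $J_t$ be the set of positions that are unsafe for $b_t$. Then
\[
\sum_t|J_t|\ \le\ N:=T(3+3\lambda/\kappa)^d .
\]

\emph{Step 2: a formula for the risk.} Let $P$ be the transition operator of the walk $(Y_k)$ with step law $\mu$. It is symmetric, and positive semidefinite because $\mu(0)=1/2$. Put $H=I-\rho P$, so that $0\preceq H\preceq I$, and let $G=H^{-1}=\sum_k\rho^kP^k$. Define
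\[
\nu_0=\one_{\{0\}},\qquad\nu_t=\nu_{t-1}-H(\one_{J_t}\nu_{t-1}),\qquad\psi(z)=\min_ye^{\kappa\langle s_y,z\rangle}.
\]
By induction, the position after $t$ rounds has law $\nu_t(z)e^{\kappa\langle s_y,z\rangle}$ given $y$. With Lemma~\ref{lem:red}, this gives
\begin{equation}\label{eq:R}
\langle\nu_T,\psi\rangle=K\mathcal R\le K\eps\le e^{-L/2}.
\end{equation}

Start $Y$ at $0$, and let it take its next step in round $t$ exactly when it is in $J_t$. The number $S\le T$ of steps taken is a stopping time, and $\langle\nu_T,\psi\rangle=\E[\rho^S\psi(Y_S)]$. Now $\psi(z)\ge e^{-\kappa\|z\|_2}$ and $\E\|Y_S\|_2^2\le T$. By Jensen's inequality, $\langle\nu_T,\psi\rangle\ge e^{-\kappa^2T-\kappa\sqrt T}$. Hence
\begin{equation}\label{eq:classical}
T\ge cL/\kappa^2 .
\end{equation}

\emph{Step 3: the potential.} Let $u_t=G\nu_t\ge0$. Then $u_t\ge\rho Pu_t$, and
\begin{equation}\label{eq:update}
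u_t=\rho Pu_{t-1}\ \text{ on }J_t,\qquad u_t=u_{t-1}\ \text{ elsewhere}.
\end{equation}
Let $r=\lceil1/\kappa\rceil$. Tile $\mathbb Z^d$ by the cubes $Q_a=\{z:\|z-(2r+1)a\|_\infty\le r\}$ for $a\in\mathbb Z^d$. Write $\bar u_t(a)$ for the average of $u_t$ over $Q_a$.

The local central limit theorem \citep[Section~2.1]{ll10} says that $P^k(0,z)$ differs from the centered Gaussian density with the covariance of $Y_k$ by $o(k^{-d/2})$, uniformly in $z$. Since $r$ is large, $P^{r^2}(z,z')\ge cr^{-d}$ whenever $\|z-z'\|_\infty\le5r$. Together with $u_t\ge\rho^{r^2}P^{r^2}u_t$, this yields
\begin{equation}\label{eq:harnack}
\min_{Q_{a'}}u_t\ \ge\ c\,\bar u_t(a)\qquad\text{whenever }\|a-a'\|_\infty\le1 .
\end{equation}

We also claim that
\begin{equation}\label{eq:ends}
\bar u_0(0)\ge cr^{2-d}\qquad\text{and}\qquad\langle\nu_T,\psi\rangle\ge cr^{d-2}\,\bar u_T(0).
\end{equation}
The first bound holds because, by Chebyshev's inequality, $\rho^k\Prob(Y_k\in Q_0)\ge c$ for $k\le r^2/2$. For the second, note that $\rho^k\psi(Y_k)$ is a minimum of martingales, and hence a supermartingale. Let $S_0$ be the hitting time of $Q_0$. Since $\psi\ge e^{-2}$ on $Q_0$,
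\[
G\one_{Q_0}(z)\le\frac{\E_z\rho^{S_0}}{1-\rho}\le\frac{e^2\psi(z)}{1-\rho}\le Cr^2\psi(z).
\]
Taking the inner product with $\nu_T$, and using the symmetry of $G$, proves the claim.

\emph{Step 4: the potential on a cube decays slowly.} Fix $a$, and say that round $t$ makes $|J_t\cap Q_a|$ \emph{updates}. We claim that, for a small constant $c_1$,
\begin{equation}\label{eq:phase}
\bar u_{t'}(a)\ge c\,\bar u_t(a)\quad\text{if rounds }t+1,\dots,t'\text{ make at most }c_1r^{d+2}\text{ updates.}
\end{equation}
Let $m=\min_{Q_a}u_t$ and $\phi(z)=\big(1-\|z-(2r+1)a\|_\infty/(r+1)\big)_+$. Start from $f=m\phi$, and in each round $k=t+1,\dots,t'$ replace $f$ by $\rho Pf$ on $J_k\cap Q_a$. The function $f$ stays zero outside $Q_a$. By \eqref{eq:update} and induction, $f\le u_k$ after round $k$.

Consider the energy $\mathcal E(f)=\langle f,Hf\rangle\ge0$. Round $k$ subtracts $g_k=\one_{J_k\cap Q_a}Hf$ from $f$, and
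\[
\mathcal E(f-g_k)=\mathcal E(f)-2\|g_k\|_2^2+\mathcal E(g_k)\le\mathcal E(f)-\|g_k\|_2^2 .
\]
Hence $\sum_k\|g_k\|_2^2\le m^2\mathcal E(\phi)$, where
\[
\mathcal E(\phi)=(1-\rho)\|\phi\|_2^2+\frac\rho2\sum_{z,z'}P(z,z')(\phi(z)-\phi(z'))^2\le Cr^{d-2}.
\]
The $g_k$ have at most $c_1r^{d+2}$ nonzero entries in total. By the Cauchy--Schwarz inequality, $\sum_k\|g_k\|_1\le C\sqrt{c_1}\,mr^d$. Initially $\sum_zf(z)\ge cmr^d$, so for small $c_1$ at least half of this sum remains. Thus $\bar u_{t'}(a)\ge cm$, and \eqref{eq:harnack} gives \eqref{eq:phase}.

\emph{Step 5: choosing a cube.} Let $k\ge1$ be an integer. One of the cubes $Q_a$ with $a\in\{0,\dots,k-1\}^d$ receives at most $N/k^d$ updates in the whole run. A single round makes at most $|Q_a|\le c_1r^{d+2}/2$ updates. So the run splits into at most $1+CN\kappa^{d+2}/k^d$ stretches to which \eqref{eq:phase} applies.

Use \eqref{eq:harnack} at time $0$ to pass from $Q_0$ to $Q_a$. Then use \eqref{eq:phase} on each stretch, and \eqref{eq:harnack} at time $T$ to return to $Q_0$. With \eqref{eq:ends}, we obtain
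\[
\langle\nu_T,\psi\rangle\ \ge\ \exp\big(-C(k+N\kappa^{d+2}/k^d)\big).
\]
Choose $k=\lceil(N\kappa^{d+2})^{1/(d+1)}\rceil$. Then \eqref{eq:R} gives $L\le C\big(1+(N\kappa^{d+2})^{1/(d+1)}\big)$. Since $L$ is large and $N\kappa^{d+2}=3^dT\kappa^2(\kappa+\lambda)^d$, it follows that
\[
T\ \ge\ c\,\frac L{\kappa^2}\Big(\frac L{\kappa+\lambda}\Big)^d .
\]
Together with \eqref{eq:classical} and $\kappa=8K^2\gamma$, this proves the theorem.
\end{proof}

\end{document}
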